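# Minimax Critical Exponents for Percolation Functionals of Sparse Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions about epidemics and cascading failures depend on how far a network lies from its percolation threshold. In regular parametric models, the susceptibility of an $n$-vertex network at distance $\Delta$ from the threshold can be estimated with mean squared error of order $1/(n\Delta^4)$, and the exponent four has been proposed as intrinsic. Does it survive when vertices carry unobserved types? First, we determine the minimax risk over bounded sparse graphons with at most $K\le\infty$ blocks and kernel at least $g\ge0$. Up to constants it is
$$
\frac1{n\Delta^4}\min\Big\{\frac1g+\min\Big(K,\frac{\log n}{\log\log n}\Big),\ \frac1\Delta,\ n\Delta^2\Big\}.
$$
Without a lower bound on the kernel the exponent is five, already for two blocks. Second, over kernels bounded away from zero, we show that the percolation threshold is estimable at rate $n^{-1/2}$ only on supercritical classes. Once critical kernels are admitted, the optimal rate is $\sqrt{\log n/(n\log\log n)}$. Third, we find the width of the window in which subcritical and supercritical models cannot be told apart. These results also determine how large a Kullback–Leibler radius a robust Bayesian analysis needs in order to account for latent heterogeneity.

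## 1 Introduction

Contact networks, infrastructure systems and social networks are often summarized by two numbers. The reproduction number says whether a contagion can reach a positive fraction of the vertices. When it cannot, the susceptibility gives the mean size of an outbreak. Both are properties of a model, and both must usually be inferred from a single graph.

Papamichalis, Ruane, Lunagómez and Chandna (2026) study this inference in the robust decision framework of Watson and Holmes (2016). They show that a regular posterior for the susceptibility has variance of order $1/(n\Delta^4)$ at distance $\Delta$ from criticality. They prove a minimax lower bound of the same order from a parametric family of configuration models, and interpret the exponent four as a feature of the problem itself. They give no upper bound over a nonparametric class. For sparse graphons, whose vertex types are hidden, this leaves a question:

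> *How well can one locate a network relative to its percolation threshold when its latent structure is unknown?*

**Fluctuations of the graph versus uncertainty about the model.** Bollobás, Janson and Riordan (2007) identified the threshold of a sparse graphon model, and Janson and Riordan (2012) identified its susceptibility. Janson and Luczak (2008) showed that the empirical susceptibility of an Erdős–Rényi (ER) graph has variance of order $1/(n\Delta^5)$. That result concerns one statistic, which in the ER model is beaten by counting edges. We show that with two hidden blocks no statistic beats this rate, and that the rate can be attained over all bounded kernels.

On the statistical side, Bickel, Chen and Levina (2011) fit block models by counting subgraphs of fixed size. The leading non-backtracking eigenvalue is a common proxy for the threshold (Karrer, Newman and Zdeborová, 2014). Its behavior in supercritical graphs is analyzed by Bordenave, Lelarge and Massoulié (2018) and Stephan and Massoulié (2022). Abbe, Li and Sly (2023) treat graphons of constant expected degree, for which the reproduction number is simply the mean degree. We know of no earlier matching minimax bounds for either functional over graphon classes.

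**Latent types, path lengths and critical behavior.** Our first goal is the minimax risk for the susceptibility. Our second is the corresponding theory for estimating and testing the threshold. Both are governed by the length of the paths that have to be counted.

The expected number of $k$-step paths is a mixture of exponentials in $k$, one for each eigenvalue of the kernel. Removing the eigenvalues close to the leading one takes about $1/g$ steps. Each small eigenvalue takes a bounded number of further steps, and only about $\log n/\log\log n$ of them matter at accuracy $n^{-1/2}$. At criticality every step adds order $1/n$ to the variance. The lower bounds show that no other feature of the graph avoids this cost.

Several tools come from earlier work. We use the orthogonal decomposition of subgraph counts (Janson and Nowicki, 1991), here for paths of length up to order $n^{1/3}$. Moment fitting, analyzed through polynomials that vanish at the unknown atoms, goes back to Prony; see Wu and Yang (2020) for its use in mixture models. The lower bounds use two fuzzy hypotheses (Tsybakov, 2009). One of them also uses the Gaussian representation of the Curie–Weiss law (Ellis and Newman, 1978) and its link to the random-cluster model (Bollobás, Grimmett and Janson, 1996).

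Section 2 fixes notation. Sections 3 and 4 state the results, Section 5 describes the estimators, and Section 6 discusses limitations. All proofs follow the references.

## 2 Background and setup

### 2.1 Sparse graphons and percolation functionals

Fix $M\ge3$. A *kernel* is a symmetric measurable function $\kappa:[0,1]^2\to[0,M]$. Draw independent uniform types $U_1,\dots,U_n$ and, given the types, independent edge indicators
$$
A_{ij}\sim\mathrm{Bernoulli}\big(\kappa(U_i,U_j)/n\big),\qquad i<j .
$$
Only the graph $G$ is observed. Its law is $P_\kappa$.

Let $T=T_\kappa$ be the integral operator with kernel $\kappa$ on $L^2[0,1]$, and put
$$
\theta(\kappa)=\|T\|,\qquad m_k(\kappa)=\langle1,T^k1\rangle .
$$
There is a giant component exactly when the reproduction number $\theta$ exceeds one, and the bond percolation threshold is then $1/\theta$ (Bollobás, Janson and Riordan, 2007). For $\theta<1$ the *susceptibility* is
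$$
R(\kappa)=\sum_{k\ge0}m_k=\langle1,(I-T)^{-1}1\rangle .
$$
It is the mean cluster size in the limiting branching process (Janson and Riordan, 2012).

### 2.2 Model classes

Let $\mathcal K(g,K)$ be the set of kernels with $g\le\kappa\le M$ that are step functions with at most $K$ blocks, of arbitrary sizes. When $K=\infty$ we drop the step function requirement. The near-critical slice is
$$
\mathcal K(g,K;\Delta)=\{\kappa\in\mathcal K(g,K):\ \Delta\le1-\theta(\kappa)\le2\Delta\}.
$$
With the convention $1/0=\infty$, define
$$
\ell_n=\frac{\log n}{\log\log n},\qquad D=\frac1g+\min(K,\ell_n).
$$
Throughout, $n$ is sufficiently large. Unless stated otherwise, this threshold, the constants $c,C$ and the constants in $\asymp$ depend only on $M$. In particular $g$, $K$ and $\Delta$ may vary with $n$.

## 3 Minimax theory for the susceptibility

### 3.1 The critical exponent

**Theorem 3.1 (Minimax risk near criticality).** *Uniformly over $0\le g\le1/2$, $2\le K\le\infty$ and $0<\Delta\le1/8$,*
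$$
\inf_{\hat R}\ \sup_{\kappa\in\mathcal K(g,K;\Delta)}\mathbb E_\kappa\big(\hat R-R(\kappa)\big)^2\ \asymp\ \frac1{n\Delta^4}\,\min\Big\{D,\ \frac1\Delta,\ n\Delta^2\Big\}.
$$

**Interpretation.** On the slice $R\asymp1/\Delta$, so the last term in the minimum corresponds to the risk of a constant estimator. Three cases are listed below.

| Class | Relative error vanishes if and only if | Risk in that range |
|---|---|---|
| $K$ fixed, $g>0$ fixed | $\Delta\gg n^{-1/2}$ | $1/(n\Delta^4)$ |
| $K=\infty$, $g>0$ fixed | $\Delta\gg(\ell_n/n)^{1/2}$ | $\min(\ell_n,1/\Delta)/(n\Delta^4)$ |
| any $K\ge2$, $g=0$ | $\Delta\gg n^{-1/3}$ | $1/(n\Delta^5)$ |

As $\Delta\to0$ with $\Delta\gg n^{-1/2}$, the parametric rate is attainable exactly when $K$ and $1/g$ both stay bounded. The factor $\ell_n$ is caused by kernels that are nearly constant, and no finite degree of smoothness removes it (Remark S.7).

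### 3.2 Consequences for the divergence radius

Suppose the working posterior of $R$ is $N(\hat R,r_0)$, with the parametric variance $r_0=1/(n\Delta^4)$. The Watson–Holmes robust risk $r_{\rm rob}(\mathcal C)$ is the largest expected value of $(R-\hat R)^2$ over laws whose Kullback–Leibler divergence from this posterior is at most $\mathcal C$. Call a radius *adequate* if, for some estimator $\hat R$, the robust risk bounds the true mean squared error throughout $\mathcal K(g,K;\Delta)$.

**Corollary 3.2 (Adequate radii).** *In the setting of Theorem 3.1, assume $\min(D,1/\Delta)\le n\Delta^2$. The infimum $\mathcal C^*$ of the adequate radii satisfies $1+\mathcal C^*\asymp\min(D,1/\Delta)$.*

Thus no bounded radius accounts for graphon misspecification as the network approaches criticality.

## 4 Minimax theory for the percolation threshold

### 4.1 Estimating the reproduction number

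**Theorem 4.1 (A transition in the estimation rate).** *Fix $0<g<\theta_0<M$ and let*
$$
\mathfrak r_n=\inf_{\hat\theta}\ \sup\big\{\mathbb E_\kappa|\hat\theta-\theta(\kappa)|:\ \kappa\in\mathcal K(g,\infty),\ \theta(\kappa)\ge\theta_0\big\}.
$$
*With constants depending on $g$, $\theta_0$ and $M$:*

1. *If $\theta_0>1$, then $\mathfrak r_n\asymp n^{-1/2}$.*
2. *If $\theta_0=1$, then $\mathfrak r_n\asymp(\ell_n/n)^{1/2}$.*
3. *If $\theta_0<1$, then $e^{c\ell_n}n^{-1/2}\le\mathfrak r_n\le e^{C\ell_n}n^{-1/2}$.*

**Interpretation.** In the supercritical phase the threshold is estimable at the parametric rate, with no smoothness, rank or constant-degree assumption. All three rates have the form $\big(n^{-1}\sum_{k\le N}\theta_0^{-k}\big)^{1/2}$ with $N\asymp\ell_n$. There are about $n\theta^k$ paths of length $k$, so long paths add a summable amount of noise exactly when $\theta>1$.

### 4.2 Deciding the phase

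Consider testing $H_0:\theta\le1-\Delta$ against $H_1:\theta\ge1+\Delta$ within $\mathcal K(g,K)$.

**Theorem 4.2 (The statistical critical window).** *Let $0\le g\le1/2$, $2\le K\le\infty$ and*
$$
\Delta^*=\min\big\{n^{-1/3},\ (D/n)^{1/2}\big\}.
$$
*If $\Delta\le c\Delta^*$, the two worst-case error probabilities of every test sum to at least $1/2$. For every $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$ and $M$, such that for $n\ge C_\alpha$ and $\Delta\ge C_\alpha\Delta^*$ some test has both error probabilities at most $\alpha$.*

The window ranges from the parametric width $n^{-1/2}$ up to $n^{-1/3}$, the width of the scaling window of the ER graph itself.

## 5 Construction of the estimators

Let $p_k(G)$ be the number of sequences of $k+1$ distinct vertices that form a path in $G$. With $(n)_j$ denoting the falling factorial,
$$
\hat m_k=\frac{n^k}{(n)_{k+1}}\,p_k(G)
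$$
is unbiased for $m_k$. When the minimum in Theorem 3.1 is $1/\Delta$, we use
$$
\hat R=\sum_{j=0}^{k}\hat m_j,\qquad k=\big\lceil\Delta^{-1}\log(en\Delta^3)\big\rceil. \tag{1}
$$

The other estimators fit the path counts by least squares. Set $\underline\rho=\theta_0$ for Theorem 4.1, and $\underline\rho=1$ otherwise. Put
$$
L=\lceil D\rceil,\qquad j_0=\lceil8M^2/\underline\rho^2\rceil,\qquad J=(j_0+7)L,
$$
and define a seminorm on real sequences by
$$
\|x\|^2=\frac1L\sum_{k=0}^{J}\Big[(x_{k+2}-x_k)^2+\frac{x_k^2}{(k+1)^2}\Big].
$$
Differences receive more weight because most of the noise cancels in them.

- **Susceptibility.** Choose $\hat\kappa\in\mathcal K(g,K;\Delta)$ minimizing $\|\hat m-m(\hat\kappa)\|$ to within $1/n$, and report $R(\hat\kappa)$.
- **Reproduction number.** Let $\varepsilon(\kappa)_k=\theta(\kappa)^{-k}(\hat m_k-m_k(\kappa))$. Choose $\hat\kappa$ in the class of Theorem 4.1 minimizing $\|\varepsilon(\hat\kappa)\|$ to within $1/n$, and report $\theta(\hat\kappa)$.

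## 6 Discussion

Two mechanisms hide the distance to criticality. Weakly connected communities raise the critical exponent from four to five. Many faint layers of structure cost a factor $\log n/\log\log n$, even when the kernel is nearly constant. Theorem 3.1 shows that for bounded kernels these two account for the whole loss.

Some questions remain. We do not identify sharp constants, and in Theorem 4.1(3) the constants in the two exponents do not match. We make no claim that the estimators can be computed in polynomial time. Unbounded kernels, which produce heavy-tailed degrees, lie outside our variance bounds.

## References

- Abbe, E., Li, S. and Sly, A. (2023). Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.* 51. arXiv:2006.07695.
- Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
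- Bollobás, B., Grimmett, G. and Janson, S. (1996). The random-cluster model on the complete graph. *Probab. Theory Related Fields* 104.
- Bollobás, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31.
- Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46.
- Ellis, R. and Newman, C. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44.
- Janson, S. and Luczak, M. (2008). Susceptibility in subcritical random graphs. *J. Math. Phys.* 49. arXiv:0806.0252.
- Janson, S. and Nowicki, K. (1991). The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90.
- Janson, S. and Riordan, O. (2012). Susceptibility in inhomogeneous random graphs. *Electron. J. Combin.* 19. arXiv:0905.0437.
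- Karrer, B., Newman, M. and Zdeborová, L. (2014). Percolation on sparse networks. *Phys. Rev. Lett.* 113.
- Papamichalis, M., Ruane, R., Lunagómez, S. and Chandna, S. (2026). Decision-theoretic robustness for network models. arXiv:2601.02811.
- Stephan, L. and Massoulié, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Watson, J. and Holmes, C. (2016). Approximate models and robust decisions. *Statist. Sci.* 31.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## Supplementary proofs

For $z>\theta(\kappa)$ write
$$
\Phi_\kappa(z)=1/\langle1,(z-T_\kappa)^{-1}1\rangle ,
$$
so that $R=1/\Phi_\kappa(1)$. Total variation distance is denoted by $\mathrm{TV}$, and $P_\Pi=\int P_\kappa\,d\Pi(\kappa)$ for a prior $\Pi$. A graph $H$ has $|H|$ vertices and $e(H)$ edges.

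**Lemma S.1 (Spectral facts).** *Let $\kappa$ be a kernel with $\theta>0$.*

1. *The eigenvalues of $T$ satisfy $\sum_i\lambda_i^2\le M^2$. There is a probability measure $\nu$ on the spectrum with $m_k=\int\lambda^k\,d\nu$ and $\nu\{\theta\}\ge\theta/M$.*
2. *If $\kappa\ge g>0$, then $\theta$ is a simple eigenvalue, and all others have modulus at most $\theta-g\theta^2/M^2$.*
3. *For $s\ge0$ and $z>\theta(\kappa)$, we have $\theta(\kappa+s)<z$ if and only if $\Phi_\kappa(z)>s$. In that case $\Phi_{\kappa+s}(z)=\Phi_\kappa(z)-s$.*

*Proof.* The sum of squared eigenvalues is $\iint\kappa^2$. Let $\nu$ be the spectral measure of the function $1$. Since $\kappa\ge0$, there is a unit eigenfunction $\psi\ge0$ with eigenvalue $\theta$, and $\theta=\langle\psi,T\psi\rangle\le M\langle1,\psi\rangle^2$. This proves (1).

If $\kappa\ge g>0$, the equation $\theta\psi=T\psi$ gives $0<\psi\le M/\theta$. Hence $\kappa-g(\theta/M)^2\psi\otimes\psi$ is nonnegative and has the positive eigenfunction $\psi$. By the Schur test its norm is $\theta-g\theta^2/M^2$. It agrees with $T$ on $\psi^\perp$, which proves (2).

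Part (3) is the Sherman–Morrison formula, with its positivity criterion, for $(z-T)-s\,1\otimes1$. ∎

**Lemma S.2 (Fluctuations of long path counts).** *Fix $B,\underline\rho>0$, on which the constants may depend. For $\rho\ge\max(\theta(\kappa),\underline\rho)$ put $\varepsilon_k=\rho^{-k}(\hat m_k-m_k)$ and $V_k=\sum_{s=0}^k\rho^{-s}$.*

*(a) If $k^2V_k\le Bn$, then $\mathbb E\varepsilon_k^2\le Ck^2V_k/n$. Moreover, for $k\ge d$,*
$$
\mathbb E(\varepsilon_k-\varepsilon_{k-d})^2\le CV_k/n
$$
*holds with $d=2$. It holds with $d=1$ if $T$ has no eigenvalue below $-\rho/2$.*

*(b) If $\theta\le1-\Delta$, $\Delta\le1/8$ and $k^3\le Bn$, then $\operatorname{Var}\sum_{j\le k}\hat m_j\le C/(n\Delta^5)$.*

*Proof.* **Step 1: decomposition.** Write $A_{ij}=\xi_{ij}+\kappa(U_i,U_j)/n$ and expand the product along each path. For every vertex $i$ of the path that meets no selected $\xi$-edge, split the term further using $I=\mathbb E_i+(I-\mathbb E_i)$, where $\mathbb E_i$ integrates out $U_i$.

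A *piece* is a maximal run of $\xi$-edges, or a single vertex that received $I-\mathbb E_i$. The terms without pieces give the mean. Group the other terms by their ordered list $\pi$ of oriented pieces. Suppose the list has $r$ pieces with $s_1,\dots,s_r\ge0$ edges, and put $s=\sum s_i$. Let $a_i$ and $b_i$ be the first and last vertices of piece $i$.

In a path of length $j$, the vertices outside the pieces can be chosen in $(n-s-r)_{j+1-s-r}$ ways. Therefore, for coefficients $c_j$ that vanish for $j>k$,
$$
\sum_jc_j(\hat m_j-m_j)=\sum_\pi\frac{n^s}{(n)_{s+r}}\Big(\prod_{e\in\pi}\xi_e\Big)\prod_{i:\,s_i=0}(I-\mathbb E_{a_i})\,F_{r,s},
$$
where
$$
F_{r,s}=\sum_{l}c_{s+l_0+\dots+l_r}\,(T^{l_0}1)(U_{a_1})\prod_{i=1}^{r-1}\kappa^{(l_i)}(U_{b_i},U_{a_{i+1}})\ (T^{l_r}1)(U_{b_r}).
$$
Here $l_0,l_r\ge0$, the other $l_i$ are at least one, and $\kappa^{(l)}$ is the kernel of $T^l$.

Terms with different sets of $\xi$-edges are orthogonal given the types. Terms with the same $\xi$-edges but different single-vertex pieces are also orthogonal, as one sees by integrating a type that occurs in only one of them. At most $2^rr!$ lists share both sets.

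There are $(n)_{s+r}$ lists with given $s_1,\dots,s_r$, and each has
$$
\mathbb E\prod_{e\in\pi}\xi_e^2\le n^{-s}\prod_im_{s_i}\le(\theta/n)^s .
$$
Since $s+r\le k+1$ and $k^2\le Bn$, we have $n^{s+r}\le C(n)_{s+r}$. The centering operators multiply the supremum norm by at most $2^r$. Thus
$$
\operatorname{Var}\sum_jc_j\hat m_j\le C\sum_{r\ge1}\frac{8^rr!}{n^r}\sum_{0\le s_1,\dots,s_r\le k}\theta^s\|F_{r,s}\|_\infty^2. \tag{2}
$$

**Step 2: single counts.** The inequality $\|Tf\|_\infty\le M\|f\|_2$ gives $\|T^l1\|_\infty\le C\rho^l$ and $\|\kappa^{(l)}\|_\infty\le C\rho^l$. For $\varepsilon_k$, the sum defining $F_{r,s}$ has at most $(k+1)^r/r!$ terms, each bounded by $C^{r+1}\rho^{-s}$. So (2) is at most
$$
C\sum_{r\ge1}(Ck^2V_k/n)^r/r!\le Ck^2V_k/n .
$$

**Step 3: differences.** Put $f_l=\rho^{-l}T^l1$ for $l\ge0$, and $f_l=0$ for $l<0$. Passing from $\varepsilon_k$ to $\varepsilon_k-\varepsilon_{k-d}$ replaces the factor $f_{l_0}$ in $F_{r,s}$ by $f_{l_0}-f_{l_0-d}$.

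Let $(\mu_i,\psi_i)$ be the orthonormal eigenpairs of $T/\rho$. For $l\ge d+2$,
$$
\|f_l-f_{l-d}\|_\infty\le\frac M\rho\sum_i|\mu_i|^{l-d-1}\,|1-\mu_i^d|\,|\langle1,\psi_i\rangle| .
$$
Our hypotheses give $|1-\mu_i^d|\le3(1-|\mu_i|)$. Summing over $l$ and applying Cauchy–Schwarz,
$$
\sum_{l\ge0}\|f_l-f_{l-d}\|_\infty\le C+C\sum_i|\mu_i|\,|\langle1,\psi_i\rangle|\le C .
$$
For each $l_0$ there are at most $k^{r-1}/(r-1)!$ choices of $l_1,\dots,l_r$. Hence $\|F_{r,s}\|_\infty\le C^r\rho^{-s}k^{r-1}/(r-1)!$, and (2) is at most
$$
\frac{CV_k}n\sum_{r\ge1}\frac{r\,(Ck^2V_k/n)^{r-1}}{(r-1)!}\le\frac{CV_k}n .
$$

**Step 4: sums.** For (b), use the supremum bounds of Step 2 with $\rho=1-\Delta$, and sum the geometric series in $l_0$ and $l_r$. This gives $\|F_{r,s}\|_\infty\le C^r\Delta^{-2}k^{r-1}/(r-1)!$. Also $\sum_{s_1,\dots,s_r}\theta^s\le\Delta^{-1}(k+1)^{r-1}$. So (2) is at most
$$
\frac C{n\Delta^5}\sum_{r\ge1}\frac{r\,(Ck^3/n)^{r-1}}{(r-1)!}\le\frac C{n\Delta^5}.\qquad∎
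$$

**Lemma S.3 (Stability).** *Let $\kappa,\kappa'\in\mathcal K(g,K)$ with $g>0$, and mark quantities belonging to $\kappa'$ with a prime. Use the seminorm of Section 5. Constants depend only on $M$ and $\underline\rho$.*

*(a) If $\underline\rho=1$, both kernels lie in $\mathcal K(g,K;\Delta)$, $\Delta\le1/8$ and $L\le2/\Delta$, then*
$$
|R-R'|\le C\Delta^{-2}\big(\|m-m'\|+n^{-2}\big).
$$

*(b) Suppose $\theta\ge\max(\theta',\underline\rho)$, and let $x_k=\theta^{-k}(m_k-m_k')$. If $\|x\|\le c/L$, then $\theta-\theta'\le C(\|x\|+n^{-2})$.*

*(c) For every sequence $x$ and $t\in[0,1]$, $\|(t^kx_k)_k\|\le3\|x\|$.*

*Proof.* Part (c) follows from the identity
$$
t^{k+2}x_{k+2}-t^kx_k=t^{k+2}(x_{k+2}-x_k)-t^k(1-t^2)x_k
$$
and the bound $t^k(1-t^2)\le2/(k+1)$.

**Step 1: a polynomial that removes the other eigenvalues.** Take $\rho=1$ in (a) and $\rho=\theta$ in (b). List the nonleading eigenvalues of both $T/\rho$ and $T'/\rho$ as $|\mu_1|\ge|\mu_2|\ge\cdots$, padding with zeros if necessary.

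Lemma S.1(1) gives $\sum\mu_i^2\le j_0/4$, so $|\mu_i|\le1/2$ for $i>j_0$. Also $|\mu_i|\le1-c/L$ for every $i$. This is immediate for an operator of norm at most $\rho/2$, and otherwise follows from Lemma S.1(2) and $g\ge1/L$. Define
$$
q(z)=\frac{1+z+\dots+z^{L-1}}L\ \prod_{i=1}^{j_0}\frac{z^L-\mu_i^L}{1-\mu_i^L}\ \prod_{i=j_0+1}^{j_0+3L}\frac{z^2-\mu_i^2}{1-\mu_i^2}.
$$
Then $q(1)=1$ and $\deg q\le J$. In each of the two products, the absolute values of the coefficients sum to at most $C$. Hence every coefficient of $q$ is at most $C/L$ in modulus.

The polynomial vanishes at $\mu_1,\dots,\mu_{j_0+3L}$. At any later $\mu_i$, and at zero, its modulus is at most $C\prod_{i=j_0+1}^{j_0+3L}\mu_i^2$. If $L\ge K$ this product is zero, because at most $2K$ of the $\mu_i$ are nonzero. Otherwise $L\ge\ell_n$, and $\mu_i^2\le j_0/i$ bounds the product by $j_0^{3L}/(3L)!\le n^{-3+o(1)}$. In both cases
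$$
|q(\mu)|\le Cn^{-2}\qquad\text{for }\mu\in\{0,\mu_1,\mu_2,\dots\}. \tag{3}
$$

For a polynomial $f=\sum f_kz^k$, write $f[x]=\sum f_kx_k$. The polynomial $(1-q)/(1-z)$ has coefficients bounded by $C$. Cauchy–Schwarz therefore gives
$$
\big|((1-z^2)q)[x]\big|\le C\|x\|,\qquad|q[x]|\le CL\|x\|,\qquad\Big|\frac{1-q}{1-z}[x]\Big|\le CL^2\|x\|. \tag{4}
$$

**Step 2: proof of (a).** Put
$$
\beta=-\frac1{(1-\theta)(1-\theta')(\theta+\theta')},\qquad\alpha=\frac1{1-\theta}-\beta(1-\theta^2).
$$
Then $|\beta|\le\Delta^{-2}$, $|\alpha|\le C/\Delta$, and $\alpha+\beta(1-z^2)=1/(1-z)$ at $z=\theta$ and $z=\theta'$. Let
$$
f=\frac{1-q}{1-z}+\big(\alpha+\beta(1-z^2)\big)q .
$$
The difference $f(z)-1/(1-z)$ vanishes at $\theta$ and $\theta'$. By (3) it is $O(n^{-2}\Delta^{-2})$ on the rest of both spectra. Integrating against $\nu-\nu'$ gives $R-R'=f[m-m']+O(n^{-2}\Delta^{-2})$. Now apply (4) and $L\le2/\Delta$.

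**Step 3: proof of (b).** Let $t=\theta'/\theta$ and $f=(z^2-t^2)q=(1-t^2)q-(1-z^2)q$. Since $f(t)=0$, (3) gives $f[x]=\nu\{\theta\}(1-t^2)+O(n^{-2})$. By (4) and Lemma S.1(1),
$$
(\underline\rho/M)(1-t^2)\le CL\|x\|(1-t^2)+C\|x\|+Cn^{-2}.
$$
For small $c$, the first term on the right can be absorbed into the left side. ∎

**Lemma S.4 (Tools for lower bounds).**

*(a) Let $\Pi_0,\Pi_1$ be priors on kernels bounded by $2$. Adding the same constant $s\in[0,1]$ to all kernels increases $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})$ by at most $Cn^{-1/2}$.*

*(b) Let $(Q_t)_{0\le t\le t_1}$ be a continuous path of strictly positive laws on a finite set. Suppose that, for every $t$ and each $u\in\{0,t\}$, some interval of length $1/20$ contains $\log(Q_t/Q_0)$ with $Q_u$-probability at least $19/20$. Then $\mathrm{TV}(Q_0,Q_{t_1})\le1/5$.*

*(c) Suppose $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le1/4$ and $\Pi_i(\mathcal A_i)\ge0.9$ for $i=0,1$. Then the worst-case errors of every test of $\mathcal A_0$ against $\mathcal A_1$ sum to more than $1/2$. If also $\inf_{\mathcal A_1}F-\sup_{\mathcal A_0}F\ge2d$, every estimator of $F$ errs by at least $d$, with probability at least $1/4$, at some kernel in $\mathcal A_0\cup\mathcal A_1$.*

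*Proof.* (a) Taking the union with an independent $G(n,s/n)$ cannot increase total variation. It turns $\kappa$ into $\kappa+s-s\kappa/n$. Given the types, the Kullback–Leibler divergence of this model from the model $\kappa+s$ is $O(n^{-3})$ per vertex pair. Pinsker's inequality completes the argument.

(b) Put $\epsilon=1/20$ and fix $t$. If the two intervals are disjoint, then $\mathrm{TV}(Q_0,Q_t)\ge1-2\epsilon$.

If they meet, let $E$ be the event that the log-ratio lies in their union. Both laws give $E$ probability at least $1-\epsilon$. The ratio $Q_t/Q_0$ is therefore at least $1-\epsilon$ somewhere on $E$, and at least $(1-\epsilon)e^{-2\epsilon}$ everywhere on $E$. Hence $1-\mathrm{TV}\ge(1-\epsilon)^2e^{-2\epsilon}\ge1-4\epsilon$.

The continuous function $t\mapsto\mathrm{TV}(Q_0,Q_t)$ starts at zero and avoids $(1/5,9/10)$, so it never exceeds $1/5$.

(c) The errors sum to at least $1-1/4-0.2$. For the second claim, threshold the estimator at the midpoint of the gap. ∎

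**Proposition S.5 (Two hidden blocks).** *There are absolute constants $\eta\in(0,1)$ and $A\ge100$ with the following property. Let $An^{-1/3}\le h\le1/4$ and $\tau=\eta^2/\sqrt{nh}$. There are priors $\Pi_0,\Pi_1$ on two-block kernels bounded by $2$ with $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le1/5$. With $\Pi_i$-probability at least $0.9$, we have $\theta(\kappa)\le1-h/2$ and*
$$
\big|\Phi_\kappa(z)-(z-1+h-i\tau)\big|\le\tau/10\qquad\text{for all }|z-1|\le h/50. \tag{5}
$$

*Proof.* We choose $\eta$ small and then $A$ large. The constants $C$ below depend on neither.

**Step 1: a prior under which the likelihood factorizes.** Put $a=1-h$ and $\delta_1=\eta(h/n)^{1/4}$, so that $\delta_1\le h/8$. Let $Y$ have density proportional to $e^{-nY^2/(2a)}\cosh^nY$, and set $y=\tanh Y$.

For $\delta\in[0,\delta_1]$, take two blocks of sizes $(1\pm y)/2$, with no edges between them and with internal edge probabilities $1-e^{-2(a\pm\delta)/n}$. Let $Q_\delta$ be the graph law averaged over $Y$. The priors $\Pi_0$ and $\Pi_1$ correspond to $\delta=0$ and $\delta=\delta_1$.

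Let $\sigma_i=\pm1$ be the block labels and $X=\sum\sigma_i$. Integration by parts gives $1=n\,\mathbb E[Y(Y/a-\tanh Y)]\ge nh\,\mathbb EY^2$. Hence
$$
\mathbb Ey^2\le\frac1{nh},\qquad\mathbb EX^2\le\frac{2n}h. \tag{6}
$$
Integrating out $Y$ shows that $\sigma$ has probability proportional to $e^{aX^2/(2n)}$. Given $\sigma$, the probability of the empty graph is
$$
\exp\{-a(n/2-1)-aX^2/(2n)-\delta'X\},\qquad\delta'=\delta(1-1/n).
$$
The two terms in $X^2$ cancel. Labels must be constant on components, so with $\varphi(x)=\log(e^{2x/n}-1)$,
$$
Q_\delta(G)=c_n\prod_H\Big(e^{\varphi(a+\delta)e(H)-\delta'|H|}+e^{\varphi(a-\delta)e(H)+\delta'|H|}\Big).
$$
The product runs over the components of $G$, and $c_n$ does not depend on $\delta$.

**Step 2: expansion of the log-ratio.** Define
$$
\alpha_0=\frac{\varphi(a+\delta)+\varphi(a-\delta)}2-\varphi(a),\qquad\alpha_1=\frac{\varphi(a+\delta)-\varphi(a-\delta)}2,\qquad\alpha_2=\alpha_1-\delta' .
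$$
On $[1/2,1]$ we have $\varphi'(x)=1/x+O(1/n)$ and $\varphi''=O(1)$. Thus $\alpha_0=O(\delta^2)$, $\alpha_1=O(\delta)$ and $\alpha_2=O(\delta h)$.

Write $x_H=e(H)-|H|+1$ for the surplus of a component, and $S_j=\sum_H|H|^j$. Then
$$
\log\frac{Q_\delta}{Q_0}=\alpha_0e(G)+\sum_H\log\cosh\big(\alpha_2|H|-\alpha_1+\alpha_1x_H\big).
$$
The inequality $|\log\cosh(z+w)-z^2/2|\le z^4+|zw|+w^2$ gives
$$
\log\frac{Q_\delta}{Q_0}=-\alpha_1\alpha_2n+\alpha_0e(G)+\tfrac12\alpha_1^2S_0+\tfrac12\alpha_2^2S_2+\mathcal E, \tag{7}
$$
where
$$
|\mathcal E|\le C\delta^4(n+h^4S_4)+C\delta^2\sum_H\big(x_H^2+h|H|x_H\big).
$$

**Step 3: concentration.** We use Lemma 3.2 and Theorem 4.1 of Janson and Luczak (2008). They state that in $G(m,1-e^{-t})$ with $mt<1$,
$$
\mathbb ES_j\le C_j\,m(1-mt)^{3-2j}\quad(j\ge2),\qquad\operatorname{Var}S_2\le\mathbb ES_4. \tag{8}
$$
Work under $Q_u$ for any $u\in[0,\delta_1]$. By (6), $|X|\le15\sqrt{n/h}$ with probability at least $0.99$. Condition on such a labeling. For large $A$ we have $|X|\le nh/8$, so both blocks are ER graphs with $mt\le1-h/2$.

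Given a breadth-first spanning forest, $x_H$ is stochastically dominated by $\mathrm{Bin}(|H|^2,2/n)$. By (8) and $nh^3\ge1$,
$$
\mathbb E\sum_H(x_H^2+h|H|x_H)\le C\,\mathbb E\Big[\frac{S_2}n+\frac{S_4}{n^2}+\frac{hS_3}n\Big]\le\frac C{h^2}.
$$
Consequently $\mathbb E|\mathcal E|\le C(\delta^4n/h+\delta^2/h^2)\le C\eta^2$.

The statistics $e(G)$, $S_0$ and $h^2S_2$ enter (7) with coefficients $O(\delta^2)$. Their conditional variances are at most $Cn/h$. This follows from the Efron–Stein inequality for the first two, and from (8) for the third.

Their conditional means change by at most $C$ when a block gains one vertex. This is clear for $e(G)$ and $S_0$. For $S_2$, the new vertex attaches to each component $H$ independently, with probability at most $2|H|/n$. The expected increase is therefore at most $\mathbb E(1+2S_2/n)^2\le C/h^2$, by (8). Over the allowed values of $X$, the three conditional means thus vary by at most $C\sqrt{n/h}$.

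Since $\delta^2\sqrt{n/h}\le\eta^2$, there is a number $z_{\delta,u}$ such that
$$
\mathbb E\big[\,|\log(Q_\delta/Q_0)-z_{\delta,u}|\ \big|\ \sigma\big]\le C\eta^2
$$
for every allowed labeling. For small $\eta$, Markov's inequality and Lemma S.4(b) give $\mathrm{TV}(Q_0,Q_{\delta_1})\le1/5$.

**Step 4: separation.** By (6), $|y|\le4/\sqrt{nh}$ with probability at least $0.9$. The two nonzero eigenvalues of the kernel are $(a\pm\delta)(1\pm y)+O(1/n)$. Write them as $1-h'\pm d$, where
$$
h'=h-\delta y+O(1/n),\qquad d=\delta+ay+O(1/n).
$$
Their spectral weights are $(1\pm y)/2$. With $h_z=h'+z-1$, this gives
$$
\Phi_\kappa(z)=h_z-\frac{d(d+yh_z)}{h_z+yd}.
$$
For fixed $\eta$, the ratios $\delta_1/h$, $|y|/\delta_1$, $\delta_1|y|/\tau$ and $1/(n\tau)$ tend to zero uniformly as $A\to\infty$. So $h'=h+o(\tau)$ and $d=\delta+o(\delta_1)$. The last fraction is therefore $\delta^2/(h+z-1)+o(\tau)$. Since $\delta_1^2/h=\tau$, both (5) and the bound on $\theta$ hold for large $A$. ∎

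**Proposition S.6 (Many small eigenvalues).** *Fix $a_0\in(0,1/2]$, on which the constants may depend. There is $\eta\in(0,1)$ with the following property. Let $2\le N\le\ell_n/100$ be an integer, let $a_0\le a\le1-1/N$, and put*
$$
V=\sum_{k=0}^Na^{-k},\qquad\tau=\frac\eta{\sqrt{nV}} .
$$
*There are kernels $\kappa_0,\kappa_1$ with $N+1$ blocks such that, uniformly in $N$ and $a$:*

1. *$\|\kappa_i-a\|_\infty\le2(\log n)^{-3}$.*
2. *For $z>\max_i\theta(\kappa_i)$, we have $\Phi_{\kappa_i}(z)=z-a+O(n^{-2/5})$ and $\Phi'_{\kappa_i}(z)=1+O(n^{-2/5})$.*
3. *For such $z$, $\Phi_{\kappa_0}(z)-\Phi_{\kappa_1}(z)\ge\tau\sum_{k=1}^Nz^{-k}$. At $z=1$ the difference is at most $2N\tau$.*
4. *$\mathrm{TV}(P_{\kappa_0},P_{\kappa_1})\le1/5+o(1)$.*

*Proof.* Write $b=(\log n)^3$ and $\delta=n^{-1/5}$.

**Step 1: construction.** Let $\phi_1,\dots,\phi_N$ be the nonconstant discrete cosine functions on $N+1$ equal blocks. They are orthonormal, have mean zero and are bounded by $\sqrt2$. Set
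$$
\lambda_j=\frac j{(\log n)^5},\qquad\gamma_j=\prod_{i\ne j}\frac{1-\lambda_i}{\lambda_j-\lambda_i},\qquad w_j(t)=\tau(|\gamma_j|+t\gamma_j)\quad(0\le t\le1).
$$
Define $\Lambda=\sum_j\lambda_j\phi_j\otimes\phi_j$, $v_t=\sum_j\sqrt{w_j(t)}\,\phi_j$ and
$$
\kappa_t(x,y)=a+v_t(x)+v_t(y)+\Lambda(x,y).
$$
We have $\|\Lambda\|_\infty\le2\sum\lambda_j\le1/b$ and $|\gamma_j|\le(\log n)^{5N}\le n^{1/20}$. Hence $\|v_t\|_\infty\le2Nn^{-9/40}\le\delta$. This gives part 1. A Schur complement gives
$$
\Phi_{\kappa_t}(z)=z-a-\sum_j\frac{w_j(t)}{z-\lambda_j},
$$
and part 2 follows from $\sum_jw_j(t)\le\delta^2$ and $\theta(\kappa_t)\ge a$.

Let $\Gamma$ be a sum of $N$ independent geometric variables on $\{1,2,\dots\}$, with success probabilities $1-\lambda_j$. Comparing residues shows that
$$
\sum_{l\ge0}\mathbb P(\Gamma>l)z^{-l-1}=\frac1{z-1}\Big(1-\prod_j\frac{1-\lambda_j}{z-\lambda_j}\Big)=\sum_j\frac{\gamma_j}{z-\lambda_j}.
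$$
In particular,
$$
\sum_j\gamma_j\lambda_j^l=\mathbb P(\Gamma>l)\qquad(l\ge0). \tag{9}
$$
Since $\Gamma\ge N$ and $\mathbb E\Gamma\le2N$, part 3 follows. A union bound also gives $\mathbb P(\Gamma\ge N+i)\le(\sum_j\lambda_j)^i\le b^{-i}$.

**Step 2: factorization over components.** Write $W_{ij}=\kappa_t(U_i,U_j)-a$, and let $P_a$ be the ER law with constant kernel $a$. The joint density of the graph and the types is
$$
f=P_a(G)\prod_{ij\in G}\Big(1+\frac{W_{ij}}a\Big)\prod_{ij\notin G}\Big(1-\frac{W_{ij}}{n-a}\Big).
$$
Let $\tilde f$ be the same expression with the last product replaced by $\prod_ie^{-v_t(U_i)}$. Put $Y_j=n^{-1/2}\sum_i\phi_j(U_i)$. Then
$$
\frac1n\sum_{i<j}W_{ij}=\sum_iv_t(U_i)+\frac12\sum_j\lambda_jY_j^2+O(1/b).
$$
Since $\log(1-W_{ij}/(n-a))=-W_{ij}/n+O(1/(bn^2))$, it follows that
$$
\Big|\log\frac{\tilde f}f\Big|\le\frac Cb\Big(1+\frac{e(G)}n+\frac{\sum_j\lambda_jY_j^2}{\sum_j\lambda_j}\Big).
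$$
Under $f$, the bracket has a uniformly bounded exponential moment. This follows from binomial domination of $e(G)$, Hoeffding's inequality for each $Y_j$, and convexity. Hence $\|\tilde f-f\|_1=o(1)$.

Let $Q_t$ be the normalized graph marginal of $\tilde f$. Then $\mathrm{TV}(Q_t,P_{\kappa_t})=o(1)$ uniformly in $t$, and
$$
Q_t(G)\propto P_a(G)\prod_HZ_t(H),\qquad Z_t(H)=\int\prod_{ij\in H}\Big(1+\frac{W_{ij}}a\Big)\prod_{i\in H}e^{-v_t(U_i)}\,dU .
$$

**Step 3: expansion on a tree.** Let $H$ be a tree with $|H|\le b$. Replace $v_t$ by $\zeta v_t$ in $Z_t(H)$. The result is entire in $\zeta$ and is bounded by $C$ on $|\zeta|\le1/(b\delta)$. By Cauchy's estimate, its Taylor coefficient of order $j$ is at most $C(b\delta)^j$.

In the expansion, each edge contributes $1$, or $\Lambda/a$, or $v_t/a$ at one of its endpoints. Each vertex contributes a term of the exponential series. Because $\Lambda1=0$, a term vanishes unless every leaf of its forest of $\Lambda$-edges carries a factor $v_t$. Also $\int v_t=0$. So the coefficients of order zero and one are $1$ and $0$.

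At order two, the factors $v_t$ sit at vertices $i$ and $j$, and the $\Lambda$-edges must form exactly the path between them. Put $\beta_l(t)=\langle v_t,\Lambda^lv_t\rangle=\sum_rw_r(t)\lambda_r^l$, and write $d_i$ for degrees. An unordered pair at distance $l\ge1$ contributes
$$
a^{-l}\beta_l(t)\Big(\frac{d_i-1}a-1\Big)\Big(\frac{d_j-1}a-1\Big).
$$
A single vertex contributes $\frac12\beta_0(t)\{d_i(d_i-1)/a^2-2d_i/a+1\}$. With $y_k=a^{-k}p_k(H)$, summation gives
$$
\log Z_t(H)=\frac12\sum_{l\ge0}\beta_l(t)\,(y_{l+2}-2y_{l+1}+y_l)+O(b^3\delta^3).
$$
By (9), $\beta_l(t)-\beta_l(0)=t\tau\,\mathbb P(\Gamma>l)$. The second differences therefore telescope:
$$
\log\frac{Z_t(H)}{Z_0(H)}=\Psi(H)+r(H),\qquad|r(H)|\le Cb^3\delta^3,
$$
where
$$
\Psi=\frac{t\tau}2\Big[\sum_{k\ge N}\mathbb P(\Gamma=k)(y_{k+1}-y_k)-(y_1-y_0)\Big].
$$
This formula defines $\Psi$ on every graph, additively over components. Set $r(H)=0$ unless $H$ is a tree with $|H|\le b$.

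**Step 4: the remainder.** Work under $P_{\kappa_u}$ for any $u\in[0,1]$. The graph is dominated by $G(n,a'/n)$, where $a'=1-1/(2N)$. Three standard bounds apply:

- A component larger than $b$ exists with probability at most $ne^{-\lfloor b\rfloor/(8N^2)}=o(1)$.
- The expected number of cycles is at most $\sum_k(a')^k/k=\log(2N)$.
- A component with two cycles exists with probability at most $\sum_kk^2(a')^k/n=o(1)$.

Thus, with probability $1-o(1)$, all components have size at most $b$, at most $\log n$ are unicyclic, and the rest are trees.

For a unicyclic component of this size, pointwise comparison of the integrands gives $\log(Z_t/Z_0)=O(b\delta)$. Also $p_k(H)\le2b^2$, so $|\Psi(H)|\le n^{-1/2+o(1)}$. On the event just described, therefore,
$$
\log\frac{Q_t}{Q_0}=\text{const}+\Psi(G)+\sum_Hr(H)+o(1). \tag{10}
$$

Changing one edge changes $\sum_Hr(H)$ by $O(b^3\delta^3)$. Changing one type changes its conditional mean by the same order, since the two graphs can be coupled to differ in $O(1)$ edges on average. Apply Efron–Stein first to the edges and then to the types. This gives
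$$
\operatorname{Var}\sum_Hr(H)\le Cnb^6\delta^6=o(1).
$$

**Step 5: the main term.** On the same event $p_k(G)\le2nb$. Since $b^{-\ell_n}=n^{-3}$, the terms of $\Psi(G)$ with $k>N+\ell_n$ sum to $o(1)$.

For the remaining terms, apply Lemma S.2(a) with $\rho=\theta(\kappa_u)$. The kernel $a+\Lambda$ defines a positive semidefinite operator of norm $a$. Hence $\rho\in[a,a+2\delta]$, and $T_{\kappa_u}$ has no eigenvalue below $-2\delta$. For $k=O(\ell_n)$ we have
$$
y_k(G)-\mathbb Ey_k(G)=n\,(1+O(k\delta))\,\varepsilon_k,
$$
with a deterministic factor. Both bounds of Lemma S.2(a) then give $\operatorname{Var}(y_{k+1}-y_k)\le CnV_{k+1}$.

Moreover $V_{N+i+1}\le(i+2)a_0^{-i-1}V$. By Minkowski's inequality, the retained part of $\Psi(G)$ has standard deviation at most
$$
C\tau\sqrt{nV}\sum_{i\ge0}b^{-i}\big((i+2)a_0^{-i-1}\big)^{1/2}\le C\eta .
$$
For small $\eta$, Chebyshev's inequality and (10) verify the hypothesis of Lemma S.4(b), because $Q_u$ and $P_{\kappa_u}$ differ by $o(1)$. This proves part 4. ∎

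**Remark S.7 (Smooth kernels).** The same proof works with $\phi_j(x)=\sqrt2\cos(\pi jx)$, $\lambda_j=j(\log n)^{-r}$ and $N\le\ell_n/(20r)$, for any fixed integer $r\ge5$. All derivatives of $\kappa_t$ of orders $1$ to $r-2$ then tend to zero uniformly. The lower bounds involving $\ell_n$ therefore persist when finitely many derivatives of the kernel are required to be bounded.

### Proof of Theorem 3.1

Put $D_*=\min(1/\Delta,n\Delta^2)$, and note that $D_*\le n^{1/3}$.

**Step 1: upper bound.** If the minimum in the theorem is $n\Delta^2$, use $\hat R=0$ and $R\le1/\Delta$.

If it is $1/\Delta$, then $n\Delta^3\ge1$, and we use (1). There $k^3\le Cn$, so Lemma S.2(b) bounds the variance. The squared bias is at most $\Delta^{-2}e^{-2k\Delta}\le1/(n\Delta^5)$.

If it is $D$, then $g>0$ and $L\le2D_*$. Lemma S.2(a) with $\rho=1$ gives $\mathbb E\|\hat m-m(\kappa)\|^2\le CL/n$. The least squares fit satisfies
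$$
\|m(\hat\kappa)-m(\kappa)\|\le2\|\hat m-m(\kappa)\|+1/n .
$$
By Lemma S.3(a), its risk is at most $CD/(n\Delta^4)$.

**Step 2: reduction of the lower bound.** It suffices to prove the bound $cE/(n\Delta^4)$ separately for $E=\min(D_*,1/g)$ and for $E=\min(D_*,K,\ell_n)$.

The constant kernels $1-2\Delta$ and $1-2\Delta+c\min(n^{-1/2},\Delta)$ give laws within total variation $1/4$, by Pinsker's inequality. Lemma S.4(c) then gives the lower bound $c\min(1,n\Delta^2)/(n\Delta^4)$. This settles each case in which $E$ is below a fixed constant.

**Step 3: the term $1/g$.** Apply Proposition S.5 with $h=A\max(g,1/D_*)$. By Step 2 we may assume $h\le1/4$. Then $2\Delta\le h/50$ and $\tau\le\Delta/10$.

Add $s=h-3\Delta/2\ge g$ to every kernel. By Lemma S.4(a), the mixtures remain within total variation $1/4$. On the event (5),
$$
\Phi_\kappa(1-2\Delta)<s<\Phi_\kappa(1-\Delta).
$$
So Lemma S.1(3) places $\kappa+s$ in $\mathcal K(g,2;\Delta)$ and gives
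$$
\big|1/R(\kappa+s)-(3\Delta/2-i\tau)\big|\le\tau/10 .
$$
The susceptibilities under the two priors are separated by at least $c\tau/\Delta^2$. Lemma S.4(c) gives risk at least $c/(nh\Delta^4)$, as required.

**Step 4: the term $\min(K,\ell_n)$.** Let $N=\lfloor\min(D_*,K,\ell_n)/100\rfloor$. By Step 2 we may assume $N\ge2$. Apply Proposition S.6 with $a=1-1/N$. Then $N\le V\le6N$ and $2N\tau\le\Delta/5$.

Add $s=\Phi_{\kappa_0}(1)-3\Delta/2$, which lies in $(0,1)$ because $\Delta\le1/(100N)$. The new kernels equal $1-3\Delta/2+o(1)$ uniformly, so they belong to $\mathcal K(g,K)$. Parts 2 and 3 of the proposition give
$$
1.3\Delta\le\Phi_{\kappa_i}(1)-s\le1.5\Delta,\qquad\Phi_{\kappa_i}(1-2\Delta)<s<\Phi_{\kappa_i}(1-\Delta).
$$
By Lemma S.1(3), both kernels lie in the slice, and their susceptibilities differ by at least $cN\tau/\Delta^2$. Parts (a) and (c) of Lemma S.4 give risk at least $cN/(n\Delta^4)$. ∎

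### Proof of Corollary 3.2

By the Gibbs variational principle, the least favorable law is the exponential tilt $N(\hat R,ur_0)$, where $u\ge1$ solves $u-1-\log u=2\mathcal C$. Hence $r_{\rm rob}(\mathcal C)=ur_0$, with $1+2\mathcal C\le u\le2+4\mathcal C$. By Theorem 3.1 the minimax risk is of order $r_0\min(D,1/\Delta)$. Comparing the two expressions proves the claim. ∎

### Proof of Theorem 4.1

**Upper bound.** Here $J\asymp\ell_n$. Put $\bar V=\sum_{k=0}^{J+2}\theta_0^{-k}=n^{o(1)}$ and $Z=\|\varepsilon(\kappa)\|+1/n$. Lemma S.2(a) with $\rho=\theta(\kappa)$ gives $\mathbb EZ^2\le C\bar V/n$.

Label the kernels $\kappa,\hat\kappa$ as $\kappa_1,\kappa_2$, so that $\theta_1\ge\theta_2$. Both satisfy $\|\varepsilon(\kappa_i)\|\le Z$, and
$$
x_k:=\theta_1^{-k}\big(m_k(\kappa_1)-m_k(\kappa_2)\big)=(\theta_2/\theta_1)^k\varepsilon(\kappa_2)_k-\varepsilon(\kappa_1)_k .
$$
By Lemma S.3(c), $\|x\|\le4Z$. If $4Z\le c/L$, Lemma S.3(b) gives $\theta_1-\theta_2\le CZ$. Otherwise $\theta_1-\theta_2\le M\le CL^2Z^2$. Therefore
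$$
\mathbb E|\theta(\hat\kappa)-\theta(\kappa)|\le C\sqrt{\bar V/n}+CL^2\bar V/n\le C\sqrt{\bar V/n}.
$$
This gives all three upper bounds.

**Lower bound.** For $\theta_0>1$, use the constant kernels $\theta_0$ and $\theta_0+cn^{-1/2}$.

For $\theta_0\le1$, apply Proposition S.6 with $N=\lfloor\ell_n/100\rfloor$ and $a=\theta_0(1-1/N)$. Then $V\asymp\sum_{k=1}^N\theta_0^{-k}$. Add $s=\Phi_{\kappa_0}(\theta_0)\in(0,1)$. Both new kernels equal $\theta_0+o(1)$ uniformly, so they lie between $g$ and $M$. Lemma S.1(3) and parts 2 and 3 of the proposition give
$$
\theta(\kappa_0+s)=\theta_0,\qquad\theta(\kappa_1+s)\ge\theta_0+\frac\tau2\sum_{k=1}^N\theta_0^{-k}\ge\theta_0+c\sqrt{V/n}.
$$
Now apply parts (a) and (c) of Lemma S.4. Finally, $V\asymp\ell_n$ if $\theta_0=1$, and $V\ge e^{c\ell_n}$ if $\theta_0<1$. ∎

### Proof of Theorem 4.2

**Lower bound.** We have $n(\Delta^*)^2\le\min(n^{1/3},1/g)+\min(K,\ell_n)$, so it suffices to treat each term. If a term is bounded, use the constant kernels $1\pm cn^{-1/2}$.

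For the first term, apply Proposition S.5 with $h=A\max(g,n^{-1/3})$ and add $s=h-\tau/2\ge g$. By (5) and Lemma S.1(3), each prior has mass at least $0.9$ on its own side of $\theta=1$, at distance at least $\tau/4$. Here $\tau\asymp(nh)^{-1/2}$.

For the second term, apply Proposition S.6 with $N=\lfloor\min(K,\ell_n)/100\rfloor$ and $a=1-1/N$. Add $s=\{\Phi_{\kappa_0}(1)+\Phi_{\kappa_1}(1)\}/2$. The resulting kernels equal $1+o(1)$ uniformly. They lie on opposite sides of $\theta=1$, at distance at least $N\tau/5\asymp\sqrt{N/n}$.

In each case, parts (a) and (c) of Lemma S.4 finish the argument.

**Upper bound.** Let $c_1\in(0,1)$ be a small constant depending on $\alpha$ and $M$.

Suppose first that $D\ge c_1n^{1/3}$, so that $\Delta^*\ge\sqrt{c_1}\,n^{-1/3}$. Choose an even $k\in[c_1n^{1/3},2c_1n^{1/3}]$, and reject $H_0$ when $\hat m_k\ge1/\alpha$. Under $H_0$ we have $m_k\le1$, and Markov's inequality bounds the error by $\alpha$.

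Under $H_1$, Lemma S.1(1) gives $m_k\ge\theta^k/M\ge k\Delta/M$, which is at least $2/\alpha$ once $C_\alpha$ is large. Lemma S.2(a) with $\rho=\theta$ gives
$$
\mathbb P(\hat m_k<m_k/2)\le Ck^3/n\le Cc_1^3\le\alpha .
$$

Suppose now that $D<c_1n^{1/3}$, so that $\Delta^*=\sqrt{D/n}$. Put $Z=B_\alpha\sqrt{L/n}$. Accept $H_0$ exactly when some null kernel $\kappa'$ satisfies $\|\hat m-m(\kappa')\|\le Z$.

By Lemma S.2(a), we can choose $B_\alpha$, independently of $c_1$, so that two bounds each hold with probability at least $1-\alpha$. Under $H_0$, the bound is $\|\hat m-m(\kappa)\|\le Z$, which controls the first error. Under $H_1$, it is $\|\varepsilon(\kappa)\|\le Z$.

If the test accepts on the latter event, the sequence
$$
x_k=\theta^{-k}\big(\hat m_k-m_k(\kappa')\big)-\varepsilon(\kappa)_k=\theta^{-k}\big(m_k(\kappa)-m_k(\kappa')\big)
$$
has $\|x\|\le4Z$, by Lemma S.3(c). For small $c_1$ we have $4Z\le c/L$. Lemma S.3(b) then gives
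$$
2\Delta\le\theta(\kappa)-\theta(\kappa')\le CB_\alpha\Delta^*,
$$
which is impossible for large $C_\alpha$. So the second error is also at most $\alpha$. ∎
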